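# Polynomial-Time Super-Learning over $k$ Treatment Sequences Needs $k^{2-o(1)}$ Patients if Noisy Parity Is Subexponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an optimal dynamic treatment rule from libraries of candidates when there are many time points. The data come from a trial with a bounded outcome and $K$ binary treatments assigned by fair coins, so there are $k=2^K$ treatment sequences. A $k$-armed trial with binary-coded arms is a special case. Suppose each library has size polynomial in $k$ and contains an optimal rule for its time point. Up to logarithmic factors, exhaustive simultaneous selection reaches regret $\varepsilon$ with $k/\varepsilon^2$ patients, and the sequential super-learner reaches it in polynomial time with $k^2/\varepsilon^2$ patients.

We prove that no polynomial-time procedure lowers the exponent 2 in the worst case, provided that learning parity with noise is subexponentially hard. This holds even for procedures that assign treatments adaptively and return rules outside the libraries. Under the same assumption and a margin condition with exponent $\alpha$, the best polynomial-time exponent for a fixed small regret in the fair-coin trial is exactly $(2+\alpha)/(1+\alpha)$. When the libraries contain the true blip functions, we give a polynomial-time super-learner that needs only $k/\varepsilon^2$ patients, up to logarithmic factors.

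## 1 Introduction

Consider a trial in which each patient receives $K$ randomized binary treatments, with covariates recorded between them and an outcome recorded at the end. A dynamic treatment rule chooses each treatment from the patient's history. Its regret is the amount by which its mean outcome falls short of the best possible.

Luedtke and van der Laan (2014) estimate the optimal rule by sequential super-learning. A library of candidates is supplied for each time point, and cross-validation chooses among them from the last time point back to the first. They also sketch a scheme that makes the choices simultaneously. They handle a treatment with $k$ values by coding it as $\log_2k$ binary treatments, and leave open whether better approaches exist when $\log_2k$ is large. They further ask how methods that estimate the blip function compare with methods that only classify its sign.

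Both backward and simultaneous learning have a long history (Kearns et al., 1999; Murphy, 2003; Bagnell et al., 2003; Robins, 2004; Zhao et al., 2015). Sakaguchi (2021) proves root-$n$ regret bounds for both. The backward bound is the larger, and he notes that neither need be sharp. Sakaguchi (2024) gives doubly robust versions.

The closest negative results concern particular kinds of method. Beygelzimer and Langford (2009) show that reducing $k$-armed learning to binary classification multiplies regret by $k-1$ against an adversarial classifier. Laha et al. (2024) show that broad classes of concave surrogates for simultaneous learning are inconsistent. Krishnamurthy et al. (2025) give examples where backward policy search fails although the optimal policy is in the class. These results leave room for some other fast algorithm to match simultaneous selection.

We show that, under a standard hardness assumption, there is none. Simultaneous selection has regret of order $\sqrt{k/n}$ up to logarithms. Every polynomial-time procedure has worst-case regret at least of order $\min\{1,k^{1-o(1)}/\sqrt n\}$, when $n$ is polynomial in $k$ and the library size is a fixed power of $k$. The sequential super-learner attains $k/\sqrt n$ up to a logarithm. So better approaches for large $k$ exist, but none that improves the exponent is efficient.

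Gaps between statistical and computational sample sizes are known in other learning problems (Decatur et al., 1999; Diakonikolas et al., 2023). Noisy parity has been used to prove hardness of learning under misspecification (Kalai et al., 2008) and of reinforcement learning (Golowich et al., 2024). Our problem is correctly specified and becomes easy at about $k^2$ patients, so a reduction has to be accurate up to that sample size. We build one from the subspace embedding of Pietrzak (2012) and a truncated Fourier expansion.

### 1.1 Organization of article

Section 2 defines the problem. Section 3 records the upper bounds that serve as benchmarks. Section 4 proves the main lower bound and adds an unconditional counterpart for procedures that see the data only through risk evaluations. Section 5 treats margin conditions, and Section 6 treats libraries that contain the blip functions. Section 7 closes with a discussion.

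## 2 Formulation of the estimation problem

We observe $n$ independent copies of $O=(L_1,A_1,\dots,L_K,A_K,Y)\sim P$, where $A_t\in\{-1,1\}$ and $|Y|\le1$. Let $H_t=(L_1,A_1,\dots,L_t)$ and $k=2^K$. Unless we say otherwise, $A_t$ is a fair coin given $H_t$. If $L_2,\dots,L_K$ are empty, this is an equally randomized $k$-armed trial with binary-coded arms.

A rule is a sequence $d=(d_1,\dots,d_K)$ with $d_t(H_t)\in\{-1,1\}$. Starting from $V^d_{K+1}=Y$, define
$$Q^d_t(h,a)=E[V^d_{t+1}\mid H_t=h,A_t=a],\qquad V^d_t(h)=Q^d_t(h,d_t(h)).$$
Define $Q^*_t$ and $V^*_t$ in the same way, with $V^*_t(h)=\max_aQ^*_t(h,a)$. The blip function, which we scale by one half, and the regret are
$$\beta_t(h)=\tfrac12\{Q_t^*(h,1)-Q_t^*(h,-1)\},\qquad R(d)=EV_1^*-EV_1^d .$$

At each time point we are given a library of $M\ge2$ latent functions $f_{t,1},\dots,f_{t,M}$ of $H_t$, with values in $[-1,1]$. Their signs are the candidate rules, with $\operatorname{sign}0=1$. The libraries are fixed, as they are after conditioning on a training sample. We use two notions of correctness.

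- The libraries are **sign-correct** if, for each $t$, some candidate rule $d_t^*$ satisfies $d_t^*\beta_t=|\beta_t|$ almost surely. The rule $d^*$ is then optimal.
- They are **blip-correct** if, for each $t$, some $f_{t,j}$ equals $\beta_t$ almost surely.

A **polynomial-time procedure** is a randomized algorithm that runs in time polynomial in $(k,M,n)$ and returns a rule that can be evaluated in such time. The rule need not belong to the libraries. Note that searching all $M^K=k^{\log_2M}$ combinations of candidates is not polynomial when $M$ is a power of $k$.

We write $P_n$ for the empirical distribution and $\|\cdot\|$ for the $L^2(P)$ norm. The constant $C$ may change from line to line. It is universal, except that it may depend on $\alpha$ in Section 5. Limits are taken as $K\to\infty$.

## 3 Sequential and simultaneous super-learning

For a time point $t$, write $j=K-t+1$ for the number of remaining treatments. Define
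$$\Gamma_t(d)=2^{j}\,Y\prod_{s\ge t}I\{A_s=d_s(H_s)\},\qquad \rho_t(d)=EV_t^*-EV_t^d .$$
Then $P\Gamma_t(d)=EV_t^d$, $\rho_1=R$ and $\rho_{K+1}=0$.

Fix $b\in\{1,\dots,K\}$. The **$b$-block selector** first maximizes $P_n\Gamma_{K-b+1}$ over all $M^b$ combinations of candidates for the last $b$ time points. For $t=K-b,\dots,1$, it then maximizes $P_n\Gamma_t$ over the candidates at time $t$, holding the later choices fixed. It evaluates at most $M^b+KM$ empirical means.

The case $b=1$ is the sequential super-learner based on the mean outcome, in its discrete, single-split, inverse-weighted form. The case $b=K$ is simultaneous selection. The next bound follows from standard arguments, as in Bagnell et al. (2003) and Beygelzimer and Langford (2009). We include it as a benchmark.

**Theorem 1.** *If the libraries are sign-correct, the $b$-block selector $\hat d$ satisfies*
$$E\,R(\hat d)\le Ck\sqrt{\frac{b\log M}{2^b\,n}} .$$
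*In particular, the bound is of order $k\sqrt{\log M/n}$ for sequential selection and $\sqrt{kK\log M/n}$ for simultaneous selection.*

*Proof of Theorem 1.* Since $V^*_{t+1}\ge V^d_{t+1}$,
$$\rho_t(d_t^*,d_{t+1},\dots,d_K)=E\big[2I\{A_t=d_t^*(H_t)\}(V^*_{t+1}-V^d_{t+1})\big]\le2\rho_{t+1}(d).\tag{1}$$
Let $\Delta_j$ be the maximum of $|(P_n-P)\Gamma_t(d)|$ over the $M^j$ combinations of candidates at times $t,\dots,K$. We have $|\Gamma_t|\le2^j$ and $P\Gamma_t^2\le2^j$. Bernstein's inequality gives $E\Delta_j\le C(\sqrt{x_j}+x_j)$, where $x_j=2^jj\log M/n$. Hence $E\min(1,\Delta_j)\le C\sqrt{x_j}$.

The first maximization gives $\rho_{K-b+1}(\hat d)\le2\min(1,\Delta_b)$. By (1), each subsequent maximization gives $\rho_t(\hat d)\le2\rho_{t+1}(\hat d)+2\min(1,\Delta_j)$. Therefore
$$E\,R(\hat d)\le C\sum_{j=b}^K2^{K-j}\sqrt{x_j}\le Ck\sqrt{\frac{\log M}n}\sum_{j\ge b}\sqrt{j2^{-j}},$$
and the last sum is at most $C\sqrt{b2^{-b}}$. ∎

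## 4 Lower bounds for efficient procedures

### 4.1 Hardness assumption

Let $s$ be uniform on $\mathbb F_2^\lambda$. A *noisy parity example* is a pair $(U,W)$ with $U$ uniform on $\mathbb F_2^\lambda$, $W\in\{-1,1\}$ and $E[W\mid U,s]=\frac12(-1)^{\langle s,U\rangle}$. In a *null example*, $W$ is a fair coin independent of $U$.

A test receives either null examples or noisy parity examples that share one $s$. The examples are independent given $s$. The advantage of the test is the difference between its acceptance probabilities in the two cases.

**Assumption LPN.** *For every $c<\infty$, the largest advantage of a randomized circuit of size $2^{c\sqrt\lambda}$ tends to zero as $\lambda\to\infty$.*

Subexponential hardness at this scale is assumed in cryptography, for example by Yu and Zhang (2016). The algorithm of Blum et al. (2003) takes time $2^{O(\lambda/\log\lambda)}$, which is far larger. We allow circuits to toss biased coins, since fair coins simulate these with negligible error.

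### 4.2 Data generating distributions

Let $M=2^m$ and $0<\varepsilon\le1/2$. The baseline covariate $X=(X_1,\dots,X_K)$ is uniform on $(\mathbb F_2^m)^K$, and there are no later covariates. The library at time $t$ consists of the $M$ functions $(-1)^{\langle v,X_t\rangle}$ with $v\in\mathbb F_2^m$.

For $\theta\in(\mathbb F_2^m)^K$, let $d_{\theta,t}(X)=(-1)^{\langle\theta_t,X_t\rangle}$. Under $P_\theta$, the outcome lies in $\{-1,1\}$ and
$$E[Y\mid X,A]=\varepsilon\,I\{A=d_\theta(X)\},\qquad A=(A_1,\dots,A_K).\tag{2}$$
Each patient thus benefits from exactly one treatment sequence. The blip $\beta_t$ equals $\frac\varepsilon2d_{\theta,t}(X)$ if the earlier treatments follow $d_\theta$, and zero otherwise. So the libraries are sign-correct.

Any rule $d$ determines a treatment sequence $d(X)$, and
$$R(d)=\varepsilon\{1-\pi_\theta(d)\},\qquad\text{where }\ \pi_\theta(d)=P\{d(X)=d_\theta(X)\}.$$
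Assigning treatments at random gives the beneficial sequence to a fraction $1/k$ of patients.

### 4.3 Main result

In this subsection the procedure may also run the trial. It sees each patient's $X$, chooses $A$ using all the data so far, and then sees $Y$. Fair-coin randomization is a special case.

**Theorem 2.** *Suppose Assumption LPN holds. Fix $c\ge1$ and $\eta\in(0,1)$. Let $M=2^m$ and $n$ depend on $K$, with $k^{1/c}\le M\le k^c$ and $n\le k^c$, and set*
$$\varepsilon=\min\Big\{\frac12,\ \frac{k^{1-\eta}}{\sqrt n}\Big\}.$$
*For every polynomial-time procedure, there are parameters $\theta=\theta^{(K)}$ such that its output $\hat d$ under (2) satisfies*
$$\Pr\{\pi_\theta(\hat d)>k^{-1+\eta}\}\to0 .$$
*In particular, $E\,R(\hat d)\ge(1-o(1))\,\varepsilon$.*

For example, take $n=\lfloor k^{1.9}\rfloor$, $M=k$ and $\varepsilon=1/2$. By Theorem 1, simultaneous selection gives almost every patient the beneficial sequence. Every polynomial-time procedure has a $\theta$ at which it does so for a vanishing fraction.

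The proof writes (2) as an average of $k$ parities, one for each set of time points. All the parities on large sets can be simulated from a single source of noisy parity examples. The small sets are so few that omitting them goes unnoticed with $n$ patients.

*Proof of Theorem 2.* Choose $h\in(0,1/2)$ whose binary entropy is at most $\eta/2$, and let $w=\lceil hK\rceil$. Call a set $S\subseteq\{1,\dots,K\}$ *large* if $|S|\ge w$, and *small* otherwise. By the entropy bound for binomial sums, there are at most $k^{\eta/2}$ small sets.

Let $\lambda=wm-2K$. Then $\lambda\ge hK^2/c-2K$, so any polynomial in $k$ is $2^{O(\sqrt\lambda)}$.

*Step 1: embedding the secret.* Draw independent uniform matrices $G_1,\dots,G_K\in\mathbb F_2^{m\times\lambda}$, and define
$$T_S(x)=\sum_{t\in S}G_t^\top x_t\in\mathbb F_2^\lambda,\qquad x\in(\mathbb F_2^m)^K .$$
Call $G$ *good* if $T_S$ is onto for every large $S$. This can be checked in time polynomial in $k$.

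It suffices to consider $|S|=w$. The map $T_S$ fails to be onto exactly when some $v\ne0$ has $G_tv=0$ for all $t\in S$. This has probability at most $2^{\lambda-wm}=k^{-2}$. So $G$ is good with probability at least $1-1/k$.

For a secret $s$, put $\theta_t=G_ts$. Then
$$\prod_{t\in S}d_{\theta,t}(x)=(-1)^{\langle s,T_S(x)\rangle}.\tag{3}$$

*Step 2: simulating a patient.* Fix a good $G$. Take a fresh example $(U,W)$ and draw $S$ uniformly from all $k$ subsets.

- If $S$ is small, draw $X$ uniformly, obtain $A$ from the procedure, and let $Y$ be a fair coin.
- If $S$ is large, draw $X$ uniformly from $\{x:T_S(x)=U\}$ and obtain $A$ from the procedure. With probability $2\varepsilon$ let $Y=W\prod_{t\in S}A_t$. Otherwise let $Y$ be a fair coin.

This takes polynomial time and does not use $s$. Because $U$ is uniform and $T_S$ is linear and onto, $X$ is uniform given every $S$. Thus $S$ is independent of $X$. Given $X$ and the earlier patients, the choice of $A$ is independent of $(S,W)$.

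With null examples, $Y$ is a fair coin given $X$, $A$ and the earlier patients. With noisy parity examples and a fixed $s$, put $z_t=A_td_{\theta,t}(X)$. By (3), the conditional mean of $Y$ is
$$\tilde\mu(X,A)=\frac\varepsilon k\sum_{S\text{ large}}\ \prod_{t\in S}z_t .$$
The mean in (2) is
$$\mu(X,A)=\varepsilon\prod_{t=1}^K\frac{1+z_t}2=\frac\varepsilon k\sum_{S}\prod_{t\in S}z_t .$$
Consequently, for every $(X,A)$,
$$|\tilde\mu-\mu|\le\varepsilon k^{-1+\eta/2}.\tag{4}$$

*Step 3: the simulated trial is close to the real one.* Consider two distributions on $\{-1,1\}$ with means $\tilde\mu$ and $\mu$, where $|\mu|\le1/2$. Their Kullback–Leibler divergence is at most their chi-squared divergence, so
$$\mathrm{KL}\le\frac{(\tilde\mu-\mu)^2}{1-\mu^2}\le\tfrac43(\tilde\mu-\mu)^2.\tag{5}$$
The real and simulated trials differ only in the conditional distribution of the outcomes. By the chain rule and (4), the divergence between the full records of $n$ patients is at most
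$$\tfrac43\,n\varepsilon^2k^{-2+\eta}\le\tfrac43k^{-\eta}.$$
By Pinsker's inequality, the two distributions of $\hat d$ are within $k^{-\eta/2}$ in total variation. This holds for every good $G$ and every $s$.

*Step 4: the test.* Draw $G$, and reject if it is not good. Run the procedure on $n$ simulated patients to obtain $\hat d$. Simulate $N=\lceil k^2/\varepsilon^2\rceil$ further patients, treating each with $A=\hat d(X)$. Accept if their average outcome exceeds $\frac12\varepsilon k^{-1+\eta}$. Since $\varepsilon^{-2}\le\max(4,n)$, this test has size polynomial in $k$.

Given $(G,s,\hat d)$, the average has standard deviation at most $\varepsilon/k$. With null examples its mean is zero, so Chebyshev's inequality bounds the acceptance probability by $4k^{-2\eta}$.

With noisy parity examples, suppose $G$ is good and $\pi_\theta(\hat d)>k^{-1+\eta}$. By (4), the mean of the average is at least
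$$\varepsilon k^{-1+\eta}-\varepsilon k^{-1+\eta/2}\ge\tfrac34\varepsilon k^{-1+\eta}$$
for large $K$. The test then accepts with probability at least $1-16k^{-2\eta}$.

Assumption LPN says that the advantage of this test tends to zero. Hence, in the simulated trial,
$$\Pr\{\pi_\theta(\hat d)>k^{-1+\eta}\mid G\text{ good}\}\to0 .$$
By Step 3, the same holds in the real trial with $\theta_t=G_ts$. For each $K$, some value of $\theta$ has probability no larger than the average over $(G,s)$. This proves the first claim. The second follows from $R(\hat d)=\varepsilon\{1-\pi_\theta(\hat d)\}$. ∎

The theorem covers every polynomial-time way of combining candidates, including convex combinations, surrogate losses and targeted risk estimates. Since there are no intermediate covariates, it also covers methods for a $k$-valued treatment that ignore the binary code.

The parity form of the candidates is only a compact description. One may record their $KM$ values as baseline covariates. Each optimal decision is then to follow a single binary covariate.

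### 4.4 Procedures that evaluate risks

Many implementations pass an estimated risk to a numerical optimizer. The statistical query model (Kearns, 1998; Feldman et al., 2017) idealizes such methods, and in it we need no hardness assumption.

An *$n$-accurate evaluation* of a function $\phi(O)\in[0,1]$ is any number within
$$\max\big\{1/n,\ \sqrt{p(1-p)/n}\big\}$$
of $p=P\phi$. Here the trial uses fair coins. The procedure chooses its functions adaptively and sees only their evaluations.

**Theorem 3.** *Let $K\ge2$, $M=2^m\ge4K$ and $1\le b\le K$.*

*(a) For sign-correct libraries, $M^b+KM$ evaluations that are $n$-accurate suffice for regret at most $Ck/\sqrt{2^bn}$.*

*(b) Let $\varepsilon=\min\{1/2,\ k/\sqrt{8\cdot2^bn}\}$ in Section 4.2. For every procedure that makes at most $(M/K)^{b+1}/16$ evaluations, there are a parameter $\theta$ and $n$-accurate answers under which its expected regret is at least $\varepsilon/4$.*

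The proof is in Appendix A. When $M\ge32K^{b+2}$, the budget in (a) lies within the budget in (b), and the bounds match up to constants. In that range, each additional factor of $M$ in computation halves the required sample size, and no procedure in this model improves on that schedule by more than a constant.

## 5 Margin conditions

The distributions in Section 4.2 have zero blip at most histories. In their Example 5, Luedtke and van der Laan (2014) control the variance of the mean outcome loss by keeping the blip away from zero. We now determine how much of the gap survives under conditions of this type (Tsybakov, 2004; Qian and Murphy, 2011).

For $\alpha\in(0,\infty)$, the margin condition is
$$P\Big\{|\beta_t(H_t)|\le\frac u{8K}\Big\}\le u^\alpha\qquad\text{for all }u>0\text{ and all }t.\tag{6}$$
For $\alpha=\infty$ we require $|\beta_t|\ge1/(8K)$ almost surely. Either condition makes the optimal rule almost surely unique.

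The scale $1/K$ is forced. Fair randomization gives
$$E[V^*_{t+1}\mid H_t]=V^*_t-|\beta_t|,\tag{7}$$
and summing over $t$ shows that $\sum_tE|\beta_t|=EV_1^*-EY\le2$.

**Theorem 4.** *Consider the fair-coin trial.*

*(a) If the libraries are sign-correct and the margin condition holds with $\alpha\in(0,\infty]$, the sequential super-learner satisfies*
$$E\,R(\hat d)\le Ck\Big(\frac{K^4\log(Mn)}n\Big)^{(1+\alpha)/(2+\alpha)},$$
*where the exponent is 1 when $\alpha=\infty$.*

*(b) Suppose Assumption LPN holds. Fix $\alpha\in(0,\infty)$ and $\eta\in(0,1)$, and let $M=k$ and $n\le k^{(2+\alpha)/(1+\alpha)-\eta}$. Every polynomial-time procedure has expected regret at least $1/8-o(1)$ along some sequence of distributions that satisfy (6) and have sign-correct libraries.*

Thus, for a fixed regret below $1/8$, the best polynomial-time sample size is $k^{1+1/(1+\alpha)+o(1)}$, and the sequential super-learner attains it. Simultaneous selection needs at most $k^{1+o(1)}$. The gap is a power of $k$ for every finite $\alpha$, and the two upper bounds have the same exponent at $\alpha=\infty$.

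*Proof of Theorem 4(a).* Let $\kappa=\alpha/(1+\alpha)$, with $\kappa=1$ when $\alpha=\infty$. Let $\ell=K\log(Mn)$. We may assume $K^3\ell\le n$, since otherwise the bound is trivial.

For a rule $d$, write $p_t(d)=P(d_t\ne d_t^*)$. Because $Q^d_t\le Q^*_t$,
$$\rho_t(d)\ge2E\big[|\beta_t|\,I\{d_t\ne d_t^*\}\big].$$
For finite $\alpha$, (6) bounds the right side below by $u\{p_t(d)-u^\alpha\}/(4K)$. Taking $u^\alpha=p_t(d)/2$ gives
$$p_t(d)\le C\{K\rho_t(d)\}^\kappa.\tag{8}$$
For $\alpha=\infty$, (8) is immediate.

The difference $\Gamma_t(d)-\Gamma_t(d_t^*,d_{t+1},\dots,d_K)$ is bounded by $2^j$ and has second moment at most $2^{j+1}p_t(d)$. Apply Bernstein's inequality to these differences for all $t$ and all combinations of candidates. There are at most $2M^K$ of them. Together with (1), this shows that with probability at least $1-1/n$, for all $t$,
$$\rho_t(\hat d)\le2\rho_{t+1}(\hat d)+C\sqrt{2^j\ell\,p_t(\hat d)/n}+C\,2^j\ell/n .$$
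Put $y_t=2^{-j}\rho_t(\hat d)$ and $y=\max_ty_t$. By (8), $p_t(\hat d)\le CK2^jy^\kappa$, so
$$y_t\le y_{t+1}+C\sqrt{K\ell y^\kappa/n}+C\ell/n .$$
Summing gives $y\le C\sqrt{K^3\ell/n}\,y^{\kappa/2}+CK\ell/n$. Hence $y\le C(K^3\ell/n)^{1/(2-\kappa)}$. Finally, $R(\hat d)=ky_1$ and $1/(2-\kappa)=(1+\alpha)/(2+\alpha)$. The exceptional event adds at most $2/n$ to the expected regret. ∎

*Proof of Theorem 4(b).* Let
$$K_1=\lfloor\alpha K/(1+\alpha)\rfloor,\qquad K_2=K-K_1,\qquad k_2=2^{K_2},\qquad u_0=2^{-K_1/\alpha}.$$
We place the problem of Section 4.2, with $m=K$, on the last $K_2$ time points. A patient reaches it only if $J=I\{A_1=\dots=A_{K_1}=1\}$ equals one.

For $t\le K_1$, every candidate is the constant 1. For $t>K_1$, the candidates are those of Section 4.2 when $J=1$, and equal 1 when $J=0$. Write $z_t=A_td_{\theta,t}(X)$ for $t>K_1$. Let $Y\in\{-1,1\}$ have conditional mean
$$\frac1{8K}\sum_{t\le K_1}A_t+\frac{1-J}{8K}\sum_{t>K_1}A_t+\frac J4\prod_{t>K_1}I\{z_t=1\}+\frac{Ju_0}{8K}\sum_{t>K_1}z_t .\tag{9}$$
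This is at most $3/8$ in absolute value.

We first check the conditions, in three cases.

- If $t>K_1$ and $J=0$, then $\beta_t=1/(8K)$.
- If $t>K_1$ and $J=1$, then (9) increases in each $z_s$, and $d_{\theta,t}\beta_t\ge u_0/(8K)$.
- If $t\le K_1$, note that the maximum of the last three terms of (9) exceeds $1/4$ when $J=1$ and is at most $1/8$ when $J=0$. Hence $\beta_t\ge1/(8K)$.

The libraries are therefore sign-correct. Since $P(J=1)=u_0^\alpha$, condition (6) holds.

Next, delete the last term of (9). By (5), the divergence between the two distributions of the sample is at most
$$n\,2^{-K_1}u_0^2=n\,2^{-K_1(2+\alpha)/\alpha}\le Ck^{-\eta}.$$
So the deletion changes the distribution of $\hat d$ by $o(1)$ in total variation.

The reduced trial can be simulated from the $K_2$-stage fair-coin trial of Section 4.2 with $\varepsilon=1/2$. Draw $A_1,\dots,A_{K_1}$. If $J=0$, generate the rest of the record directly, which does not require $\theta$. If $J=1$, take a fresh patient from the $K_2$-stage trial. Keep that patient's outcome with probability $1/2$, and otherwise replace it by an independent sign with mean $K_1/(4K)$.

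The expected number of $K_2$-stage patients used is
$$n2^{-K_1}\le2k^{2/(1+\alpha)-\eta}\le2k_2^{2-\eta}.$$
By Markov's inequality, $\lfloor k_2^{2-\eta/2}\rfloor$ of them suffice with probability tending to one.

Let $\hat d'$ be the $K_2$-stage rule that $\hat d$ follows after $K_1$ initial treatments equal to 1. If the patients run out, let $\hat d'$ be arbitrary. As $k\le k_2^{1+\alpha}$, this is a polynomial-time procedure for the $K_2$-stage problem. Theorem 2, with $\eta/4$ in place of $\eta$, gives parameters $\theta$ for which $E\pi_\theta(\hat d')\to0$. By the total variation bound, this remains true when the data follow (9).

Under (9), the mean outcome of $\hat d$ is at most $1/8+\pi_\theta(\hat d')/4$, while the optimal mean outcome is at least $1/4$. The claim follows. ∎

## 6 Libraries that contain the blip functions

The libraries in our lower bounds contain the sign of each blip function but not its magnitude. We now show that including the magnitudes removes the extra factor of $k$.

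By (7), $V^*_{t+1}=E[Y+\sum_{s>t}|\beta_s|\mid H_{t+1}]$ for $t<K$. It follows that, for every $t$,
$$\beta_t=E\Big[A_t\Big(Y+\sum_{s>t}|\beta_s(H_s)|\Big)\,\Big|\,H_t\Big].\tag{10}$$
This is a form of the regret representation of Murphy (2003) and Robins (2004).

We apply (10) backward in time. Some care is needed, because losing a constant factor at each time point would cost a power of $k$. We use Q-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014) with mixing parameter $\nu=1/(2K)$, which loses only a factor $1/(1-\nu)$ per step.

Split the sample into $K$ parts of size $\lfloor n/K\rfloor$, with empirical distributions $P_{n,1},\dots,P_{n,K}$. For $t=K,\dots,1$, form the pseudo-outcome
$$Z_t=A_t\Big(Y+\sum_{s>t}|\hat f_s(H_s)|\Big).$$
Choose weights $\omega$ in the simplex to minimize
$$(1-\nu)\,P_{n,t}\Big(Z_t-\sum_i\omega_if_{t,i}\Big)^2+\nu\sum_i\omega_i\,P_{n,t}(Z_t-f_{t,i})^2.\tag{11}$$
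Set $\hat f_t=\sum_i\omega_if_{t,i}$ and $\hat d_t=\operatorname{sign}\hat f_t$. The procedure solves $K$ convex quadratic programs, so it runs in polynomial time.

**Theorem 5.** *If the libraries are blip-correct and $n\ge K$, this procedure satisfies*
$$E\,R(\hat d)\le CK^3\sqrt{\frac{k\log(Mn)}n}.$$

*Proof of Theorem 5.* Expectations over a new patient below hold the fitted functions fixed. Let $e_{K+1}=0$ and define
$$e_t=E\Big[\sum_{s\ge t}(|\hat f_s|-|\beta_s|)\,\Big|\,H_t\Big],\qquad u_t=E[A_te_{t+1}\mid H_t],\qquad v_t=E[e_{t+1}\mid H_t].$$
By (10), $E[Z_t\mid H_t]=\beta_t+u_t$. Also $E[e_{t+1}\mid H_t,A_t]=v_t+A_tu_t$, and the two terms are orthogonal. Hence
$$\|u_t\|+\|v_t\|\le\sqrt2\,\|e_{t+1}\|.\tag{12}$$

*Step 1: a single time point.* Condition on the parts of the sample used for later time points. Write $D_i=f_{t,i}-\beta_t$, $D=\hat f_t-\beta_t$ and $\xi=Z_t-\beta_t$. Then $|D_i|\le2$ and $|\xi|\le2K$.

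At the minimizer, the derivative of (11) toward the vertex representing $\beta_t$ is nonnegative. This says that
$$P_{n,t}\Big[2(1-\nu)D^2+\nu\sum_i\omega_iD_i^2-2\xi D\Big]\le0.\tag{13}$$
The expression in brackets equals $\sum_{i,l}\omega_i\omega_lF_{il}$, where
$$F_{il}=D_i\{2(1-\nu)D_l+\nu D_i-2\xi\},\qquad|F_{il}|\le8K|D_i|.$$
Let $x=K\log(Mn)/n$. By Bernstein's inequality, with probability at least $1-1/(Kn)$, all pairs $(i,l)$ satisfy
$$(P-P_{n,t})F_{il}\le CK\|D_i\|\sqrt x+CKx\le\nu\|D_i\|^2+CK^3x .$$
Average these inequalities with weights $\omega_i\omega_l$ and add (13). The terms $\nu\sum_i\omega_i\|D_i\|^2$ cancel. Since $P(\xi D)=P(u_tD)$, we obtain
$$2(1-\nu)\|D\|^2\le2\|u_t\|\,\|D\|+CK^3x .$$
Therefore
$$\|\hat f_t-\beta_t\|\le\frac{\|u_t\|}{1-\nu}+\delta,\qquad\delta=CK^2\sqrt{\frac{\log(Mn)}n}.\tag{14}$$

*Step 2: propagation.* With probability at least $1-1/n$, (14) holds for every $t$. Let $r_t=\|v_t\|+\|\hat f_t-\beta_t\|$ and $r_{K+1}=0$. Since $e_t=v_t+|\hat f_t|-|\beta_t|$, we have $\|e_t\|\le r_t$. By (12) and (14),
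$$r_t\le\frac{\sqrt2}{1-\nu}\,r_{t+1}+\delta .$$
Because $(1-\nu)^{-K}\le2$, it follows that $\|\hat f_t-\beta_t\|\le r_t\le7\delta\,2^{(K-t)/2}$.

*Step 3: regret.* Let $E^{\hat d}$ denote expectation for a patient treated according to $\hat d$. Telescoping $V_t^*$ along that patient's history gives
$$R(\hat d)=2\sum_tE^{\hat d}\big[|\beta_t|\,I\{\hat d_t\beta_t<0\}\big]\le2\sum_tE^{\hat d}|\hat f_t-\beta_t|.$$
The density of $H_t$ under $\hat d$, relative to the trial, is $2^{t-1}\prod_{s<t}I\{A_s=\hat d_s(H_s)\}$. Its $L^2(P)$ norm is $2^{(t-1)/2}$. By the Cauchy–Schwarz inequality,
$$R(\hat d)\le2\sum_t2^{(t-1)/2}\cdot7\delta\,2^{(K-t)/2}\le10K\sqrt k\,\delta .$$
The exceptional event adds at most $2/n$ to the expected regret. ∎

## 7 Discussion

This article asked how far sequential super-learning can be improved when the number $k$ of treatment sequences is large. For sign-correct libraries, unlimited computation reduces the sample size from about $k^2$ to about $k$. Under Assumption LPN, polynomial-time computation cannot reduce the exponent at all. The sequential super-learner also has the best polynomial-time exponent under each finite margin exponent, and it attains this without knowing $\alpha$.

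Theorems 2 and 5 bear on the choice between classification and blip estimation. Libraries with the correct signs already hold enough information to learn the rule from about $k$ patients. Libraries with the correct blip functions allow this to be done efficiently. Modelling the magnitude of the treatment effect can therefore have a computational benefit that a purely statistical comparison would miss.

The results have several limits. They concern the worst case, and the lower bounds of Theorems 2 and 4 match the upper bounds only up to factors $k^{o(1)}$. Those two lower bounds use libraries whose size is a power of $k$; for bounded $M$, exhaustive search is itself polynomial. Theorem 4(b) does not cover adaptive designs. Finally, some complexity assumption is unavoidable in Theorem 2, because simultaneous selection could be carried out in polynomial time if $\mathrm P=\mathrm{NP}$.

We have not determined how accurately a library must approximate the blip magnitudes for an efficient procedure to improve on $k^2$. Unequal randomization probabilities and censoring also remain to be studied.

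## Appendix

### A Proof for procedures that evaluate risks

*Proof of Theorem 3(a).* Let
$$\phi=\tfrac12(1+Y)\prod_{s\ge t}I\{A_s=d_s(H_s)\}.$$
Then $P\phi\le2^{-j}$ and $P\Gamma_t(d)=2^{j+1}P\phi-1$. One evaluation thus determines $P\Gamma_t(d)$ to within $2\max\{2^j/n,\sqrt{2^j/n}\}$.

Run the $b$-block selector with these values. The proof of Theorem 1 applies with $\min(1,\Delta_j)\le2\sqrt{2^j/n}$. It gives regret at most $4\sum_{j\ge b}2^{K-j}\sqrt{2^j/n}\le Ck/\sqrt{2^bn}$. ∎

*Proof of Theorem 3(b).* We use the average correlation method of Feldman et al. (2017). Let $P_\circ$ be the uniform distribution of $(X,A,Y)$. Inner products and norms in this proof are those of $L^2(P_\circ)$.

The density of $P_\theta$ with respect to $P_\circ$ is $1+\Lambda_\theta$, where $\Lambda_\theta=\varepsilon YI\{A=d_\theta(X)\}$. If $\theta$ and $\theta'$ agree at exactly $i$ time points, then
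$$\langle\Lambda_\theta,\Lambda_{\theta'}\rangle=\varepsilon^2k^{-1}2^{-(K-i)}=\varepsilon^22^i/k^2.$$

Fix a function $\phi$ and let $p=P_\circ\phi$. Let $T$ be the set of $\theta$ for which $p$ is not an $n$-accurate evaluation of $\phi$ under $P_\theta$. The density is at least $1/2$, so
$$P_\theta\phi\,(1-P_\theta\phi)\ge p(1-p)/4\ge\|\phi-p\|^2/4 .$$
Each $\theta\in T$ therefore has $|\langle\phi-p,\Lambda_\theta\rangle|>\|\phi-p\|/(2\sqrt n)$. Sum over $T$ with the appropriate signs and apply the Cauchy–Schwarz inequality. Since the inner products above are positive, this gives
$$\frac{|T|^2}{4n}\le\sum_{\theta,\theta'\in T}\langle\Lambda_\theta,\Lambda_{\theta'}\rangle .$$

At most $K^iM^{K-i}$ parameters agree with a given $\theta$ at exactly $i$ time points. Split the sum according to whether $i\le b$, and use $2K/M\le1/2$. We obtain
$$\frac{|T|^2}{4n}\le\frac{\varepsilon^2|T|}{k^2}\Big\{2^b|T|+2M^K(2K/M)^{b+1}\Big\}.$$
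Our choice of $\varepsilon$ ensures that $1/(4n)\ge2^{b+1}\varepsilon^2/k^2$. Hence
$$|T|\le4M^K(K/M)^{b+1}.$$

Let each answer be $P_\circ\phi$ whenever that value is $n$-accurate, and $P_\theta\phi$ otherwise. Fix the procedure's random seed, and let $d$ be its output when every answer is $P_\circ\phi$. By a union bound over its evaluations, the actual output equals $d$ for at least three quarters of all $\theta$.

Now draw $\theta$ uniformly. Given $X$, the signs $d_{\theta,t}(X)$ are independent, and each is fair unless $X_t=0$. Thus
$$E\,\pi_\theta(d)\le\Big(\frac{1+1/M}2\Big)^K<\frac12 .$$
It follows that $E\,\pi_\theta(\hat d)\le1/2+1/4$ for every seed. Averaging over the seed, some $\theta$ has expected regret at least $\varepsilon/4$. ∎
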